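\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sharp Uniform Recovery Bounds for Modulated Tight Frames in Corrupted Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $s$-sparse signal in $\C^n$ is to be recovered from $m$ measurements, $k$ of which have been altered by an adversary. The sensing matrix is $A=UDB$, where $U$ is a unit-norm tight frame, $D$ is a subgaussian diagonal matrix and $B$ is a bounded matrix with orthonormal columns. For bounded frames, Zhang, Gan, Ling and Sun proved that $[A,\ I]$ has the $(s,k)$-restricted isometry property when both $s$ and $k$ are smaller than $m$ by four logarithmic factors. We show that the restricted isometry constant is at most $\delta$ once
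$m\gtrsim\delta^{-2}\big(s\log n+s\log m\log(em/s)+k\log(em/k)\big)$.
Thus a single matrix corrects a constant fraction of adversarial errors, for all sparse signals. All three terms are necessary for this class when $m$ is at most polynomial in $s$. We also remove the assumption that the frame is bounded. For an arbitrary frame it suffices that no $k$ measurements carry more than a small share of the expected energy of a sparse signal, and this condition is necessary.
\end{abstract}

\section{Introduction}
Compressed sensing reconstructs a sparse vector from few linear measurements \cite{FR}. In the corrupted version of the problem one observes
\begin{equation}\label{eq:model}
y=Ax^\star+z^\star+w .
\end{equation}
Here $A\in\C^{m\times n}$, the signal $x^\star$ is $s$-sparse, the corruption $z^\star$ is $k$-sparse with entries of any size, and $\|w\|_2\le\varepsilon$. The usual decoder is
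\begin{equation}\label{eq:prog}
\min_{x,z}\ \|x\|_1+\sqrt{s/k}\,\|z\|_1\quad\text{s.t.}\quad\|y-Ax-z\|_2\le\varepsilon .
\end{equation}
A guarantee is \emph{uniform} if one draw of $A$ works for all $x^\star,z^\star,w$. For Gaussian matrices, Li \cite{Li} proved a uniform guarantee with $m\gtrsim s\log(en/s)$ and $k\le cm$.

Zhang, Gan, Ling and Sun \cite{ZGLS} treated the structured matrices $A=UDB$, in which $U$ is an $m\times N$ unit-norm tight frame (UTF), $D$ is random and diagonal, and $B^*B=I$. Write $\mu(\cdot)$ for the largest modulus of an entry. Their main result \cite[Theorem III.1]{ZGLS} bounds the $(s,k)$-restricted isometry constant of $[A,\ I]$ by $\delta$, with high probability, under the three conditions
\begin{equation}\label{eq:old}
\mu(U)\lesssim m^{-1/2},\qquad
m\gtrsim\delta^{-2}k\log^2k\log^2N,\qquad
m\gtrsim\delta^{-2}N\mu^2(B)\,s\log^2s\log^2N .
\end{equation}
The admissible $k$ is described there as a constant fraction of $m$, but under \eqref{eq:old} the ratio $k/m$ tends to zero as the dimensions grow.

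This paper improves all three conditions. The first is removed. The frame enters only through a deterministic quantity $\tau_{s,k}$, which must be small for the conclusion to hold. For bounded frames the second condition becomes $m\gtrsim\delta^{-2}k\log(em/k)$. This is the Gaussian rate, and it does allow a constant fraction of corruptions. In the third, the four logarithms become $\log n+\log m\log(em/s)$. A lower bound shows that the resulting joint condition on $(s,k,\delta)$ is optimal for bounded frames when $m$ is at most polynomial in $s$.

\subsection{Potential Applications}
Random convolution followed by sampling at fixed positions has the form $UDB$. So do the optical encoding and channel probing schemes discussed in \cite{ZGLS,ZGSL}. In such systems, saturated detectors and impulsive interference affect a share of the samples that need not shrink as the system grows. Their positions may also depend on the signal. This calls for a uniform guarantee with $k$ proportional to $m$. Integrating samplers such as the random demodulator \cite{Tropp} have $\mu(U)=1$ and are excluded by \eqref{eq:old}. They are covered here.

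\subsection{Notations and Organization of the paper}
We write $[n]=\{0,\dots,n-1\}$ and $\langle a,b\rangle=a^*b$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\sigma_s(x)_1$ is the $\ell_1$ distance from $x$ to the $s$-sparse vectors. Relative entropy is $\KL$, mutual information is $I(\cdot\,;\cdot)$, and logarithms are natural. Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ and $\asymp$ depend only on the subgaussian parameter $L$ below.

Section \ref{sec:pre} describes the model and the recovery condition. Section \ref{sec:main} contains the results and compares them with earlier work, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{RIP and structured sensing matrices}
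The restricted isometry (RIP) constant $\delta_s$ of $A$ is the maximum of $|\|Ax\|^2-1|$ over $s$-sparse unit vectors. Throughout, $A=UDB$, where:
\begin{itemize}
\item $U\in\C^{m\times N}$ has unit columns and $UU^*=(N/m)I$.
\item $B\in\C^{N\times n}$ satisfies $B^*B=I$. We put $K=\sqrt N\mu(B)\ge1$.
\item $D=\diag(\xi)$ with $\xi=\Pi\xi^0$ for a fixed unitary matrix $\Pi$. The entries of $\xi^0$ are independent and centered, $\E|\xi^0_j|^2=1$, and $\E\exp\re(\bar a\xi^0_j)\le\exp(L^2|a|^2/2)$ for all $a\in\C$.
\end{itemize}
The case $\Pi=I$ is the model of \cite{ZGSL,ZGLS}.

\subsection{Recovery Condition}
Following \cite{Li}, the $(s,k)$-RIP constant $\delta_{s,k}$ of $[A,\ I]$ is the maximum of $|\|Ax+z\|^2-1|$ over $s$-sparse $x$ and $k$-sparse $z$ with $\|x\|^2+\|z\|^2=1$. Let $\theta_{s,k}$ be the maximum of $\re\langle z,Ax\rangle$ over $s$-sparse unit $x$ and $k$-sparse unit $z$. Expanding the square, and testing with $(x,\pm z)/\sqrt2$ for the lower bound, gives
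\begin{equation}\label{eq:split}
\max\{\delta_s,\theta_{s,k}\}\le\delta_{s,k}\le\delta_s+\theta_{s,k}.
\end{equation}
We use the following case of \cite[Theorem 3.7]{Adcock}, which is also quoted in \cite[Theorem II.2]{ZGLS}.

\begin{theorem}\label{thm:rec}
If $\delta_{2s,2k}\le0.4$, then for all $x^\star$, $z^\star$ and $\|w\|\le\varepsilon$, every solution $(\hat x,\hat z)$ of \eqref{eq:prog} satisfies
\begin{equation}\label{eq:err}
\|\hat x-x^\star\|+\|\hat z-z^\star\|\lesssim\frac{\sigma_s(x^\star)_1}{\sqrt s}+\frac{\sigma_k(z^\star)_1}{\sqrt k}+\varepsilon .
\end{equation}
\end{theorem}

\section{Main Results}\label{sec:main}
\subsection{Randomly modulated unit-norm tight frames}
Define
\[
\tau=\tau_{s,k}=\max_{x,S}\ \E\|(Ax)_S\|^2=\max_{x,S}\ \sum_{i\in S}\sum_{j}|U_{ij}|^2|(Bx)_j|^2 ,
\]
where $x$ is an $s$-sparse unit vector and $|S|=k$. Since $\E\|Ax\|^2=1$, we have $k/m\le\tau\le\min\{1,k\mu^2(U)\}$. Put
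\[
\kappa=\min\{k\mu^2(U),\ \tau\log(e/\tau)\},\qquad\text{so that}\qquad k/m\le\kappa\le1 .
\]

\begin{theorem}\label{thm:main}
Let $U$ be any UTF. Let $1\le s\le\min\{m,n\}$, $1\le k\le m$, $\delta\in(0,1)$ and $t\ge1$. If
\begin{align}
m&\ge C\delta^{-2}K^2s\,\big(\log n+\log m\log(em/s)+t\big),\label{eq:c1}\\
\delta^2&\ge C\kappa\log(e/\kappa),\label{eq:c2}
\end{align}
then $\delta_{s,k}\le\delta$ with probability at least $1-e^{-t}$. If $\mu(U)\le K_0/\sqrt m$, then \eqref{eq:c2} follows from
\begin{equation}\label{eq:c3}
m\ge C\delta^{-2}K_0^2\,k\log(em/k).
\end{equation}
\end{theorem}

\begin{proof}
The last assertion holds because $k/m\le\kappa\le K_0^2k/m$.

We may assume that $\xi$ takes finitely many values. Indeed, replace each $\xi_j^0$ by its conditional expectations on finer and finer finite partitions, rescaled to variance one. These are eventually $2L$-subgaussian and converge almost surely. The set of $\xi$ for which $\delta_{s,k}>\delta$ is open, so the bound on its probability passes to the limit. Let $P_0$ be the law of $\xi$, and set
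\[
\Gamma^2=K^2s\big(\log n+\log m\log(em/s)+t\big)+m\kappa\log(e/\kappa).
\]
The hypotheses give $\Gamma^2\le2\delta^2m/C$.

Let $\cX$ be the union, over all supports of size $s$, of $1/4$-nets of the corresponding unit spheres. Define $\cZ\subset\C^m$ in the same way with $k$. By the volume bound and the monotonicity of $a\log(e/a)$ on $(0,1]$, the nets can be chosen with
\begin{equation}\label{eq:nets}
\log|\cX|+\log|\cZ|\lesssim s\log(en/s)+k\log(em/k)\lesssim\Gamma^2 .
\end{equation}
As usual, $\delta_s\le2\max_{\cX}|\|Ax\|^2-1|$ and $\theta_{s,k}\le2\max_{\cX\times\cZ}\re\langle z,Ax\rangle$. The main estimate is the next lemma, whose proof is in Appendix \ref{app:main}.

\begin{lemma}\label{lem:main}
Suppose that $\Gamma^2\le cm$. Let $P$ be a law for $\xi$ with $\KL(P\|P_0)\le t+2$, and let $x\in\cX$ and $z\in\cZ$ be arbitrary functions of $\xi$. Then
\[
\big|\E_P\|Ax\|^2-1\big|+\big|\E_P\langle z,Ax\rangle\big|\le C_1\Gamma/\sqrt m ,
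\]
where $C_1$ depends only on $L$.
\end{lemma}

Consider the three events on which the maximum over the nets of $\|Ax\|^2-1$, of $1-\|Ax\|^2$, or of $\re\langle z,Ax\rangle$ exceeds $C_1\Gamma/\sqrt m$. Suppose that one of them has probability at least $e^{-t}/3$. Let $P$ be $P_0$ conditioned on it, and let $(x,z)$ be a maximizer. Then $\KL(P\|P_0)\le t+\log3$, and the lemma is contradicted. By \eqref{eq:split}, we conclude that $\delta_{s,k}\le4C_1\Gamma/\sqrt m\le\delta$ with probability at least $1-e^{-t}$.
\end{proof}

Since $m,n\le N$, the choice $t\asymp\log^2s\log^2N$ recovers \cite[Theorem III.1]{ZGLS}, including its probability bound. A smaller $t$ gives the following recovery guarantee.

\begin{corollary}\label{cor}
Let $3\le s\le n/2$ and $K\le K_0$. There are $C,c>0$, depending only on $L$ and $K_0$, such that if
\[
m\ge C(s\log n+s\log s\log\log s)\qquad\text{and}\qquad\tau_{s,k}\le c,
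\]
then with probability at least $1-1/n$ the bound \eqref{eq:err} holds simultaneously for all $x^\star$, $z^\star$ and $\|w\|\le\varepsilon$. If $\mu(U)\le K_0/\sqrt m$, this covers every $k\le cm/K_0^2$.
\end{corollary}

\begin{proof}
Splitting $x$ and $S$ into halves gives $\tau_{2s,2k}\le4\tau_{s,k}$. With $\Lambda=m/s$, we have $\log m\log(em/s)=(\log s+\log\Lambda)\log(e\Lambda)$. This is at most a small multiple of $\Lambda$ when $\Lambda\ge C\log s\log\log s$. Apply Theorem \ref{thm:main} to $(2s,2k)$ with $\delta=0.4$ and $t=\log n$, and then Theorem \ref{thm:rec}.
\end{proof}

Here are three examples.

\emph{Partial random circulant matrices.} Let $F$ be the unitary Fourier matrix, and let $R_\Omega$ select any fixed set of $m$ rows. Take $U=\sqrt{n/m}\,R_\Omega F^*$ and $B=\Pi=F$. Then $A$ is the normalized partial circulant matrix generated by $\xi^0$, which may for instance consist of random signs. Here $K=1$ and $\tau=k/m$. A constant fraction of corruptions is therefore corrected for every sampling pattern.

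\emph{Summing frames.} Divide $[N]$ into $m$ equal groups, and let row $i$ of $U$ be the indicator of group $i$. Then $\mu(U)=1$. Suppose that the corresponding row blocks of $B$ satisfy $\|B_ix\|^2\le(2/m)\|x\|^2$ for $s$-sparse $x$. Then $\tau\le2k/m$, and a constant fraction of corruptions is again corrected.

The random demodulator, with consecutive groups and $B=F$, behaves differently. We always have $|(Fx)_j|^2\le s/N$, while $x=s^{-1/2}\one_{[s]}$ has $|(Fx)_j|^2\ge s/(2N)$ for $0\le j\le N/(8s)$. Hence $\tau\asymp\min\{1,sk/m\}$, and the condition on $k$ reads $sk\le cm$. Theorem \ref{thm:low}(a) below shows that this product condition cannot be avoided.

\emph{Corruptions sparse in another basis.} If the corruption is $\Psi z^\star$ with $\Psi$ unitary, multiply the data by $\Psi^*$. The results apply to the UTF $\Psi^*U$, whether or not it is bounded.

\subsection{Lower bounds}
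\begin{theorem}\label{thm:low}
(a) For every matrix $A=UDB$ as above, $\delta_{s,k}^2\ge\tau_{s,k}/2$ with probability at least $c$.

(b) Let $m$ and $n\ge2m$ be powers of two, $4\le s\le m$ and $1\le k\le m$. There is a model with $N=n$, $\mu(U)=1/\sqrt m$, $K=1$ and standard Gaussian $\xi$ in which, with probability at least $c$,
\[
m\,\delta_{s,k}^2\ge c\,\big(s\log n+s\log s\log(em/s)+k\log(em/k)\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:low}. Part (a) applies to each individual frame. It shows that $\sqrt\tau\lesssim\delta$ is necessary, while $\sqrt\tau\log(e/\tau)\le c\delta$ is enough for \eqref{eq:c2}.

Part (b) matches \eqref{eq:c1} and \eqref{eq:c3}, including the dependence on $\delta$, whenever $m\le s^a$ for a fixed $a$. It also forces $m/s\gtrsim\log s$, and hence $\log(em/s)\gtrsim\log\log s$. So for fixed $\delta$, with no polynomial relation between $m$ and $s$, the worst-case number of rows needed for the $(s,k)$-RIP with bounded $U$ and $B$ has order
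\[
s\log n+s\log s\log\log s+k .
\]

\subsection{Comparison with related literature}
\subsubsection{Sparse signal, sparse corruption}
The closest result is \eqref{eq:old}. Corollary \ref{cor} reaches the Gaussian corruption level of \cite{Li}. It also reaches the Gaussian number of rows when $\log s\log\log s\lesssim\log(n/s)$. The guarantees for structured matrices in \cite{Li,NT} allow many corruptions but are nonuniform. The uniform guarantee of \cite{Adcock} concerns bounded orthonormal systems, which have independent rows.

Several robustness results are known for circulant matrices with a \emph{random} sampling set. Dirksen, Jung and Rauhut \cite{DJR} obtain outlier-robust recovery for Gaussian generators and $s\lesssim\sqrt{n/\log n}$. Dirksen and Mendelson \cite{DM} handle adversarial bit flips in one-bit sensing. Theorem \ref{thm:main} uses no randomness in the sampling.

\subsubsection{Sparse signal, no corruption}
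For fixed sampling sets and for general UTFs, the RIP was proved with $s\log^2s\log^2N$ rows in \cite{KMR,ZGSL}. Random sampling sets allow fewer logarithms \cite{MRW,HPX}. For randomly subsampled flat unitary matrices, Burstein, Iosevich and Krause \cite{BIK} recently obtained $s\log(2s)\log(2en/s)$ rows at fixed distortion. By Theorem \ref{thm:low}(a), a bound on $\delta_s$ alone cannot control $\delta_{s,k}$.

\subsubsection{Techniques}
Chaining with mutual information is taken from \cite{AAV,ZTL}. Lemma \ref{lem:gauss} builds on the relation between Gaussian width and the error of least squares in a Gaussian channel, used by Pathak and Zhivotovskiy \cite{PZ} and by Zadik \cite{Zadik}. Its new feature is that the metric may grow adaptively during the observation. This is what gives the rate $k\log(em/k)$ and dispenses with the coherence of $U$.

Lemma \ref{lem:code} charges all scales to fixed convex potentials, as in \cite{BIK}; see also van Handel's treatment of Talagrand's ellipsoid theorem \cite{vH}. Lemma \ref{lem:cont} uses Maurey's sampling method. Lemma \ref{lem:stab} is a simple measure decomposition in the spirit of \cite{Eldan}. The use of subspaces in the lower bound is inspired by \cite{BLLMR}.

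\section{Conclusion}\label{sec:con}
Bounded modulated tight frames tolerate adversarial corruptions at the Gaussian rate. For general frames the tolerance is governed by $\tau_{s,k}$ and not by the coherence. Two gaps remain as $\delta\to0$: the factor $\log(e/\tau)$ for unbounded frames, and $\log m$ against $\log s$ when $m$ is superpolynomial in $s$. The lower bounds concern the $(s,k)$-RIP and do not rule out better recovery guarantees by other routes.

\appendices
\section{Proof of Lemma \ref{lem:main}}\label{app:main}
We reveal information about $\xi$ in stages, until $x$ and $z$ are known, and expand $Ax$ along the resulting martingales.

Let $\nu$ be the uniform probability on $[N]$; integrals without a measure are taken against $\nu$. Let $u_j$ be $\sqrt m$ times column $j$ of $U$. Define the functions $f_x=\sqrt N Bx$, $b_l=f_{e_l}$ and $g_z(j)=u_j^*z$ on $[N]$, and put
\[
V_x=\sqrt m\,U\diag(Bx),\qquad
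\cT(\varphi)=\int\varphi\,uu^*,\qquad
Q\varphi(j)=\frac1m\int|u_j^*u_{j'}|^2\varphi(j')\,d\nu(j').
\]
Then $\sqrt m\,Ax=V_x\xi$, $\|u_j\|^2=m$, $\cT(1)=I$ and $\int Q\varphi=\int\varphi$. The $b_l$ are orthonormal and bounded by $K$. Direct computation gives $V_xV_{x'}^*=\cT(f_x\bar f_{x'})$ and
\begin{equation}\label{eq:id}
\|V_x\|_F^2=m\|x\|^2,\qquad
\|V_x^*z\|^2=\int|f_x|^2|g_z|^2,\qquad
\|V_x^*V_{x'}\|_F^2=m\int|f_x|^2\,Q(|f_{x'}|^2).
\end{equation}
The scales are
\[
T=\lceil\log_2(2K^2s)\rceil,\qquad\epsilon_r^2=2^{T-r},\qquad\lambda_r=\Gamma/\epsilon_r^2 .
\]
Thus $\epsilon_T=1$, and $\|V_x\|^2\le K^2s\le\epsilon_0^2\le4K^2s$ on $\cX$. If $c$ is small, the hypothesis $\Gamma^2\le cm$ implies
\begin{equation}\label{eq:Lam}
\Lambda:=m/s\ge400\log(em).
\end{equation}

\subsection{Three kinds of messages}
For a law $\pi$ on the support of $P_0$, let $h(\pi)$ be its mean and $\Sigma(\pi)=\E_\pi(\xi-h)(\xi-h)^*$ its covariance. Put
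\[
J(\pi)=\KL(\pi\|P_0)-\|h(\pi)\|^2/(4L^2).
\]

\begin{lemma}\label{lem:stab}
The support of any such $\pi$ has a partition with the following properties. The $\pi$-average of $J(\pi')$ over the conditioned laws $\pi'$ is at most $J(\pi)$, and each $\pi'$ satisfies $\|h(\pi')\|^2+\|\Sigma(\pi')-I\|_F^2\lesssim J(\pi')$.
\end{lemma}

\begin{proof}
Under $P_0$, for all vectors $a$ and all Hermitian $M$ with $\|M\|\le c$,
\begin{equation}\label{eq:mgf}
\log\E e^{\re\langle a,\xi\rangle}\le L^2\|a\|^2/2,\qquad
\log\E e^{\xi^*M\xi-\tr M}\le C\|M\|_F^2 .
\end{equation}
Both statements are unitarily invariant, so it suffices to know them for $\xi^0$. The second is the exponential form of the Hanson--Wright inequality \cite{RV}. Its proof applies to complex entries: the diagonal part is a sum of independent centered subexponential variables, and decoupling together with the first bound reduces the rest to a Gaussian bilinear form.

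We use the variational inequality $\E_\pi\varphi\le\KL(\pi\|P_0)+\log\E_{P_0}e^\varphi$. With $a=h/L^2$ it gives $\|h\|^2\le2L^2\KL$. Hence $J\ge\KL/2$ and $\|h\|^2\lesssim J$ for every law.

Choose a partition that minimizes the average of $J$, and let $\pi'$ be one of its conditioned laws, with mean $h$ and covariance $\Sigma$. Split $\pi'$ by an event $E$ of probability $p\in(0,1)$. The average of $\KL$ grows by the binary entropy of $p$, which is at most $p\log(e/p)$. The average squared norm of the mean grows by at least $p\|\E_{\pi'}[\xi|E]-h\|^2$. By minimality,
\[
\|\E_{\pi'}[\xi|E]-h\|^2\le4L^2\log(e/p).
\]
For $E=\{\re\langle a,\xi-h\rangle>\alpha\}$ with $\|a\|=1$ and $\alpha>0$, this gives $p\le e^{1-\alpha^2/(4L^2)}$. So $\|\Sigma\|\lesssim1$.

Now take $M=c'(\Sigma-I)$ with $c'$ a small constant. The variational inequality and \eqref{eq:mgf} give
\[
c'\|\Sigma-I\|_F^2+h^*Mh\le\KL(\pi'\|P_0)+Cc'^2\|\Sigma-I\|_F^2 .
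\]
Since $|h^*Mh|\lesssim\|h\|^2\lesssim J(\pi')$, the lemma follows.
\end{proof}

The second kind of message locates $V_x$ in operator norm. It is constructed in Appendix \ref{app:code}.

\begin{lemma}\label{lem:code}
Assume \eqref{eq:Lam}. There are finitely valued messages $\mathsf C_1,\dots,\mathsf C_T$, drawn from laws $\mathsf p_r(\cdot\,|x,\mathsf C_{<r})$ for $x\in\cX$, and reference (sub)probability laws $\mathsf q_r(\cdot\,|\mathsf C_{<r})$, such that:
\begin{enumerate}
\item if $x$ and $x'$ can produce the same $\mathsf C_1,\dots,\mathsf C_r$, then $\|V_{x-x'}\|\lesssim\epsilon_r$;
\item for every $x$ and every possible outcome,
\[
\sum_{r=1}^T\epsilon_r^2\log\frac{\mathsf p_r(\mathsf C_r|x,\mathsf C_{<r})}{\mathsf q_r(\mathsf C_r|\mathsf C_{<r})}\lesssim K^2s(\log n+\log m\log\Lambda).
\]
\end{enumerate}
\end{lemma}

The third kind is a Gaussian observation with adaptively chosen weights. It is analyzed in Appendix \ref{app:gauss}. We write $\E_r=\E[\,\cdot\,|\cF_r]$.

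\begin{lemma}\label{lem:gauss}
Let $G\in\C^{N\times n'}$. For $\omega\in[0,\infty)^N$ put $\|y\|_\omega^2=\int\omega|Gy|^2$ and $a_i(\omega)=1+\|e_i\|_\omega^2$. Let $y$ be a random unit vector with finitely many values. Let $\omega_0\le\dots\le\omega_T$ be bounded weights adapted to a filtration $(\cF_r)$. Suppose that, for $0\le r<T$,
\[
Y_{r+1}=\Big(\lambda_r\sqrt{\omega_r(j)/N}\,(Gy)_j\Big)_{j}+\gamma_{r+1}
\]
is $\cF_{r+1}$-measurable, where $\gamma_{r+1}$ is standard Gaussian in $\C^N=\R^{2N}$ and independent of $(y,\cF_r)$. Then, for every $\beta\ge2$,
\[
\sum_{r=0}^{T-1}\Big(\lambda_r\E\|y-\E_{r+1}y\|_{\omega_r}^2+\frac{I(y;Y_{r+1}|\cF_r)}{\lambda_r}\Big)
\lesssim\Gamma+\frac1\Gamma\,\E\Big[\beta\!\!\sum_{i\in\supp y}\!\!a_i(\omega_T)+e^{-\beta}\sum_ia_i(\omega_T)\Big].
\]
\end{lemma}

\subsection{The martingale argument}
From now on $\xi$ has law $P$.

\emph{Step 1. Construct the filtration.} Let $\cF_0$ be generated by the partition that Lemma \ref{lem:stab} assigns to $P$. Given $\cF_0,\dots,\cF_r$, put $x_r=\E_rx$, $z_r=\E_rz$ and $h_r=\E_r\xi$. Write $\Delta x_r=x_r-x_{r-1}$, and similarly for other sequences. Define
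\begin{align*}
v_r&=m^{-1/2}\Big(\E_r[V_x\xi]+\sum_{i=1}^rV_{x_{i-1}}\Delta h_i\Big),\\
\omega_r'&=\max_{i\le r}|f_{x_i}|^2,\qquad
\omega_r=Q\omega'_r+\max_{i\le r}|g_{z_i}|^2+\max_{i\le r}|g_{v_i}|^2 .
\end{align*}
All these sequences are zero at negative indices. For $r<T$, reveal the following, each with fresh randomness:
\begin{itemize}
\item the message $\mathsf C_{r+1}$;
\item the observation of $x$ in Lemma \ref{lem:gauss}, with $G=\sqrt NB$ and weight $\omega_r$;
\item the observation of $z$ in Lemma \ref{lem:gauss}, with $G=\sqrt m\,U^*$ and weight $\omega'_r$;
\item the pair $(x,z)$, if $r+1=T$.
\end{itemize}
Then apply Lemma \ref{lem:stab} to the resulting conditional law of $\xi$, and reveal the cell containing $\xi$. This defines $\cF_{r+1}$. There are finitely many partitions, so the choice can be made measurably.

Finally let $\cF_{T+1}$ also contain $\xi$. Then $(v_r)$ is a bounded martingale. Put $v=v_{T+1}$ and $W=1+\E\|v\|^2<\infty$. Doob's inequality, applied at each $j$, gives
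\begin{equation}\label{eq:doob}
\E\int\omega_T'\le4,\qquad\E\int\omega_T\le8W .
\end{equation}
Lemma \ref{lem:code} and convexity give $\|V_{x-x_r}\|\lesssim\epsilon_r$. Hence, almost surely,
\begin{equation}\label{eq:op}
\|V_{\Delta x_r}\|\lesssim\epsilon_r\qquad(0\le r\le T).
\end{equation}

\emph{Step 2. Bound the cost of the observations.} For $x$ we have $a_l(\omega_T)\le1+K^2\int\omega_T$. With $\beta=2+\log(n/s)$, the right side in Lemma \ref{lem:gauss} is $\lesssim\Gamma W$.

For $z$ we have $a_i=1+\int|g_{e_i}|^2\omega_T'$, so $\E\sum_ia_i\le5m$. We claim that
\begin{equation}\label{eq:kap}
\E\sum_{i\in\supp z}a_i\lesssim m\kappa .
\end{equation}
The bound by $5mk\mu^2(U)$ follows from \eqref{eq:doob}. For the other bound we use the weighted maximal inequality of Fefferman and Stein \cite{FS}, in its martingale form. Let $\chi\ge0$, $\chi^*=\max_r\E_r\chi$ and $f^*=\max_r|\E_rf|$. At the first time that $|\E_rf|>2\alpha$, we have $\E_r[|f|\one_{|f|>\alpha}]\ge\alpha$. Hence $\alpha\E[\chi\one_{f^*>2\alpha}]\le\E[\chi^*|f|\one_{|f|>\alpha}]$. Integration in $\alpha$ gives
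\[
\E[\chi (f^{*})^2]\le8\,\E[\chi^*|f|^2].
\]

Apply this with $\chi_i=\one\{i\in\supp z\}$ and $f=f_x(j)$. The numbers $\varsigma_i=\int|g_{e_i}|^2|f_x|^2$ sum to $m$, and their sum over any set $S$ is at most $m\tau(1+|S|/k)$. Doob's weak inequality gives $\E\#\{i:\chi_i^*>\alpha\}\le k/\alpha$. Therefore
\[
\E\sum_{i\in\supp z}(a_i-1)\le8\,\E\sum_i\chi_i^*\varsigma_i
\le8m\int_0^1\min\{1,2\tau/\alpha\}\,d\alpha\le16\,m\tau\log(e/\tau).
\]
As $k\le m\tau$, this proves \eqref{eq:kap}. With $\beta=2+\log(1/\kappa)$, the right side in Lemma \ref{lem:gauss} for $z$ is $\lesssim\Gamma$.

Since $\Delta x_r=\E_r(x-x_{r-1})$, and likewise for $z$, Jensen's inequality now gives
\begin{equation}\label{eq:car}
\sum_{r=0}^T\lambda_r\,\E\int\big(\omega_{r-2}|f_{\Delta x_r}|^2+\omega'_{r-2}|g_{\Delta z_r}|^2\big)\lesssim\Gamma W .
\end{equation}

\emph{Step 3. Bound the information.} Let $\pi_r$ be the law of $\xi$ given $\cF_r$, and put $\Sigma_r=\Sigma(\pi_r)$ and $J_r=\E J(\pi_r)$. Revealing a message raises the expected relative entropy by its conditional mutual information with $\xi$. It cannot lower the expected squared norm of the mean. The final partition in a stage does not raise the average of $J$. So $J_0\le t+2$ and $J_r\le J_{r-1}+i_r$, where $i_r$ is the information, given $\cF_{r-1}$, in the messages listed in Step 1.

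These messages are independent given $(\xi,\cF_{r-1})$, so $i_r$ is at most the sum of their separate informations. That of $\mathsf C_r$ is at most $\E\log(\mathsf p_r/\mathsf q_r)$. Lemma \ref{lem:code}, Step 2 and \eqref{eq:nets} give $\sum_{r\ge1}i_r/\lambda_r\lesssim\Gamma W$. Also $(t+2)/\lambda_0\lesssim\Gamma$. The $\lambda_r$ double, so Lemma \ref{lem:stab} yields
\begin{equation}\label{eq:info}
\sum_{r=0}^T\lambda_r^{-1}\,\E\big(\|h_r\|^2+\|\Sigma_r-I\|_F^2\big)\lesssim\sum_{r=0}^T\frac{J_r}{\lambda_r}\lesssim\Gamma W .
\end{equation}

\emph{Step 4. Bound the inner products.} As $x_T=x$ and $h_{T+1}=\xi$, telescoping gives
\[
V_x\xi=\rho+\zeta,\qquad\rho=\sum_{r=0}^TV_{\Delta x_r}h_r,\qquad\zeta=\sum_{r=1}^{T+1}V_{x_{r-1}}\Delta h_r .
\]
Let $y$ be $z$ or $v$. Then $\E\langle y,\rho\rangle=\sum_{r}\E\langle V_{\Delta x_r}^*y_r,h_r\rangle$. Write $y_r=y_{r-2}+\Delta y_{r-1}+\Delta y_r$. By \eqref{eq:id} and \eqref{eq:op},
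\[
\|V^*_{\Delta x_r}y_r\|^2\lesssim\int\omega_{r-2}|f_{\Delta x_r}|^2+\epsilon_r^2\big(\|\Delta y_{r-1}\|^2+\|\Delta y_r\|^2\big).
\]
We have $\lambda_r\epsilon_r^2=\Gamma$ and $\sum_r\E\|\Delta y_r\|^2\le W$. With \eqref{eq:car}, this gives $\sum_r\lambda_r\E\|V^*_{\Delta x_r}y_r\|^2\lesssim\Gamma W$.

Similarly, $\E\langle z,\zeta\rangle=\sum_{r=1}^T\E\langle V^*_{x_{r-1}}\Delta z_r,\Delta h_r\rangle$, where $\E\|\Delta h_r\|^2\le\E\|h_r\|^2$ and
\[
\|V^*_{x_{r-1}}\Delta z_r\|^2\lesssim\int\omega'_{r-2}|g_{\Delta z_r}|^2+\epsilon_r^2\|\Delta z_r\|^2 .
\]
In each case the Cauchy--Schwarz inequality and \eqref{eq:info} apply, and we obtain
\begin{equation}\label{eq:inner}
|\E\langle z,\rho\rangle|+|\E\langle v,\rho\rangle|+|\E\langle z,\zeta\rangle|\lesssim\Gamma W .
\end{equation}

\emph{Step 5. Compute the energy.} Put $M_r=V_{x_r}^*V_{x_r}-V_{x_{r-1}}^*V_{x_{r-1}}$, so that $\sum_{r=0}^T\tr M_r=m$. The terms of $\zeta$ are martingale differences. Moreover $\E_r[\Delta h_{r+1}\Delta h_{r+1}^*]=\Sigma_r-\E_r\Sigma_{r+1}$ and $\Sigma_{T+1}=0$. Summation by parts gives
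\[
\E\|\zeta\|^2=\sum_{r=0}^T\E\tr\big(V_{x_r}^*V_{x_r}(\Sigma_r-\Sigma_{r+1})\big)=m+\sum_{r=0}^T\E\tr\big(M_r(\Sigma_r-I)\big).
\]
Since $M_r=V_{\Delta x_r}^*V_{x_r}+V_{x_{r-1}}^*V_{\Delta x_r}$ and $\omega_{r-2}\ge Q(|f_{x_{r-2}}|^2)$, we get from \eqref{eq:id} and \eqref{eq:op} that
\[
\frac1m\|M_r\|_F^2\lesssim\int\omega_{r-2}|f_{\Delta x_r}|^2+\epsilon_r^2\big(\|\Delta x_{r-1}\|^2+\|\Delta x_r\|^2\big).
\]
By \eqref{eq:car}, \eqref{eq:info} and Cauchy--Schwarz, $|\E\|\zeta\|^2-m|\lesssim\sqrt m\,\Gamma W$.

By construction $\sqrt m\,v=V_x\xi+\zeta$, so $\|V_x\xi\|^2-\|\zeta\|^2=\sqrt m\re\langle v,\rho\rangle$. With \eqref{eq:inner} this gives
\begin{equation}\label{eq:en}
\big|\E\|V_x\xi\|^2-m\big|\lesssim\sqrt m\,\Gamma W .
\end{equation}
Finally,
\[
W\le1+\frac2m\big(\E\|V_x\xi\|^2+\E\|\zeta\|^2\big)\le5+C\Gamma W/\sqrt m .
\]
Thus $W\le10$ when $\Gamma^2\le cm$. Lemma \ref{lem:main} follows from \eqref{eq:inner} and \eqref{eq:en}. \qed

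\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}
The proof follows the value of a regularized least squares problem. The regularizer grows with the weights, fast enough to absorb the noise that they add.

\emph{Step 1. The regularizer.} Put $p=1+1/\beta\le3/2$ and $\eta=e^{-4\beta}$. For $\alpha\in\R$ and $a>0$ let
\[
\phi(\alpha,a)=\alpha^2+2e^2\sqrt\beta\;a^{1-p/2}(\alpha^2+\eta a)^{p/2}.
\]
Differentiation gives
\[
\phi_a\ge\tfrac12e^2\sqrt\beta\;a^{-p/2}(\alpha^2+\eta a)^{p/2},\qquad
\phi_{\alpha\alpha}\ge2+2e^2\beta^{-1/2}a^{1-p/2}(\alpha^2+\eta a)^{p/2-1}.
\]
Hence $\phi_a\phi_{\alpha\alpha}\ge e^4\eta^{p-1}=1$. Also $\phi(0,a)\lesssim e^{-\beta}a$. The weighted arithmetic--geometric mean inequality and $\beta^{1/(2-p)}\le2\beta$ give $\phi(\alpha,a)\lesssim\alpha^2+\beta a$. Define
\[
R(y,\omega)=\Gamma\sum_i\Big[\phi\big(\re y_i,\,a_i(\omega)/\Gamma^2\big)+\phi\big(\im y_i,\,a_i(\omega)/\Gamma^2\big)\Big].
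\]
Then $\E R(y,\omega_T)$ is at most a constant times the right side of the lemma.

Regard $y\mapsto N^{-1/2}(Gy)_j$ as a real linear map $G_j:\R^{2n'}\to\R^2$. Its two columns belonging to coordinate $i$ both have squared norm $\partial a_i/\partial\omega(j)$. The Hessian $\nabla^2R$ in $y$ is diagonal. So $\phi_a\phi_{\alpha\alpha}\ge1$ implies
\begin{equation}\label{eq:sup}
\tr\big(G_j(\nabla^2R)^{-1}G_j^\top\big)\le\partial R/\partial\omega(j).
\end{equation}

\emph{Step 2. Monotonicity.} For fixed $y$, $\omega$ and $\lambda>0$, let
\[
F_y(\omega,\lambda)=\E_\gamma\max_{y'\in\C^{n'}}\Big[\sum_j\sqrt{\omega(j)}\;\gamma(j)^\top G_jy'-\frac\lambda2\|y'-y\|_\omega^2-R(y',\omega)\Big].
\]
Expanding the square shows that the maximizer $\hat y$ depends on $(y,\gamma)$ only through $Y=(\lambda\sqrt{\omega(j)}G_jy+\gamma(j))_j$. It is therefore an estimator of $y$. Clearly $F_y(\omega,\lambda)\ge-R(y,\omega)$ and $F_y(0,\lambda)\le0$. Using $\hat y$ as a candidate at $\lambda/2$ gives
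\begin{equation}\label{eq:Fl}
F_y(\omega,\lambda/2)-F_y(\omega,\lambda)\ge\frac\lambda4\,\E_\gamma\|\hat y-y\|_\omega^2 .
\end{equation}

Suppose that all weights are positive. The objective is smooth and uniformly strongly concave, so $\hat y$ is smooth in the parameters and Lipschitz in $\gamma$. Its derivative in $\gamma(j)$ is $\sqrt{\omega(j)}\,\mathcal H^{-1}G_j^\top$, where $\mathcal H\succeq\nabla^2R$ is the negative Hessian of the objective at $\hat y$. The envelope theorem, Gaussian integration by parts and \eqref{eq:sup} give
\begin{equation}\label{eq:Fw}
\frac{\partial F_y}{\partial\omega(j)}
=\E_\gamma\Big[\frac12\tr(G_j\mathcal H^{-1}G_j^\top)-\frac\lambda2\|G_j(\hat y-y)\|^2-\frac{\partial R}{\partial\omega(j)}(\hat y,\omega)\Big]
\le-\frac\lambda2\,\E_\gamma\|G_j(\hat y-y)\|^2 .
\end{equation}

Now let $y$ have a finitely supported law $\pi$, and put $\mathcal I(\omega,\lambda)=I(y;Y)$. The I-MMSE formula \cite{GSV} states that $\frac{d}{da}I(X;\sqrt aX+\gamma)=\frac12\E\|X-\E[X|\sqrt aX+\gamma]\|^2$ for a square-integrable real vector $X$ and independent standard Gaussian $\gamma$. Applied conditionally on the other coordinates of $Y$, it gives
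\[
\frac{\partial\mathcal I}{\partial\omega(j)}=\frac{\lambda^2}2\,\E\|G_j(y-\E[y|Y])\|^2\le\frac{\lambda^2}2\,\E\|G_j(\hat y-y)\|^2 .
\]
By \eqref{eq:Fw}, both $F_y$ and $\mathcal I+\lambda\E_\pi F_y$ are nonincreasing in each weight. By continuity this extends to nonnegative weights. The same formula gives $\mathcal I(\omega,\lambda)\le\frac12\lambda^2\E_\pi\|y-\E_\pi y\|_\omega^2$.

\emph{Step 3. Telescoping.} Put $\omega_{-1}=0$, $\lambda_{-1}=\lambda_0/2$, $d_{-1}=0$ and
\[
d_r=\E\big[F_y(\omega_{r-1},\lambda_{r-1})-F_y(\omega_r,\lambda_r)\big]\ge0 .
\]
Then $\sum_{r<T}d_r\le\E R(y,\omega_T)$. The estimator $\hat y$ formed from $Y_{r+1}$ is $\cF_{r+1}$-measurable, so it is no better than the conditional mean. By \eqref{eq:Fl} and monotonicity,
\[
\lambda_r\E\|y-\E_{r+1}y\|_{\omega_r}^2\le4d_r .
\]
Next take $\pi$ to be the law of $y$ given $\cF_r$, and compare the weights $\omega_r$ and $\omega_{r-1}$ at $\lambda=\lambda_r$. This gives
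\[
I(y;Y_{r+1}|\cF_r)\le\frac{\lambda_r^2}2\E\|y-\E_ry\|^2_{\omega_{r-1}}+\lambda_r\E\big[F_y(\omega_{r-1},\lambda_r)-F_y(\omega_r,\lambda_r)\big]\le\lambda_r(4d_{r-1}+d_r).
\]
Summing over $r$ proves the lemma. \qed

\section{Proof of Lemma \ref{lem:code}}\label{app:code}
We first show that a set $S$ with $\|\cT(\one_S)\|$ not too small fills a noticeable part of a set with a short description.

\begin{lemma}\label{lem:cont}
Assume \eqref{eq:Lam}. Let $\nu$ be any probability with finite support $\cJ$ such that $\|u_j\|^2=m$ and $\int uu^*=I$, and define $\cT$ and $Q$ with this $\nu$. Let $\mathcal C_\ell$ be the family of nonempty sets
\[
\Big\{j\in\cJ:\Big|\sum_{i=1}^\ell u_j^*u_{j_i}\Big|\ge\alpha\Big\},\qquad j_1,\dots,j_\ell\in\cJ,\quad\alpha>0,
\]
so that $|\mathcal C_\ell|\le|\cJ|^{\ell+1}$. If $S\subset\cJ$ and $\|\cT(\one_S)\|>1/\Lambda$, then there are $\ell\le m$ and $Z\in\mathcal C_\ell$ such that $E=S\cap Z$ satisfies $\nu(E)\ge\Lambda^{-27}\nu(Z)$ and one of the following:
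\[
\text{(a) }\ \ell=1\text{ and }m\nu(E)\ge\Lambda^{-27};\qquad\qquad\text{(b) }\ m\nu(E)\ge\Lambda\ell .
\]
\end{lemma}

\begin{proof}
Suppose first that $Q\one_S(j_1)\ge\Lambda^{-19}$ for some $j_1\in\cJ$. Put $Z_\alpha=\{j:|u_j^*u_{j_1}|^2\ge\alpha m\}$. Then $\int_0^m\nu(Z_\alpha)\,d\alpha=1$ and $\int_0^m\nu(S\cap Z_\alpha)\,d\alpha\ge\Lambda^{-19}$. So some $\alpha$ satisfies
\[
\nu(S\cap Z_\alpha)\ge\tfrac12\Lambda^{-19}\big(\nu(Z_\alpha)+1/m\big),
\]
which gives the conclusion with (a).

Now suppose that $Q\one_S<\Lambda^{-19}$ on $\cJ$. The operator $\cP\varphi(j)=\int u_j^*u_{j'}\varphi(j')\,d\nu(j')$ is the orthogonal projection of $L_2(\nu)$ onto $\{g_z:z\in\C^m\}$. Choose a unit vector $z$ with $\int_S|g_z|^2>1/\Lambda$, and put $\varphi=g_z\one_S$. Then $\|\cP\varphi\|_{L_2}>1/\Lambda$, $\|\varphi\|_{L_2}\le1$ and $|\varphi|\le\sqrt m$.

Split $\varphi$ into the positive and negative parts of its real and imaginary parts, and write each as an integral of indicators of level sets. If $\|\cP\one_{S'}\|_{L_2}\le\Lambda^{-2}\nu(S')^{1/2}$ held for all $S'\subset S$, Chebyshev's inequality would give
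\[
\|\cP\varphi\|_{L_2}\le4\Lambda^{-2}\int_0^{\sqrt m}\min\{1,1/\alpha\}\,d\alpha\le1/\Lambda .
\]
So there is $S'\subset S$, of measure $a>0$, for which $\psi=\cP\one_{S'}$ satisfies
\[
\Lambda^{-4}a\le\|\psi\|_{L_2}^2=\int_{S'}\psi\le a .
\]
By Cauchy--Schwarz on $S'\times S'$, we also have $\int_{S'}\psi\le a(ma\Lambda^{-19})^{1/2}$. Hence $ma\ge\Lambda^{11}$.

Let $\ell=\lceil\Lambda^{-10}ma\rceil\le2\Lambda^{-10}ma$. Draw $j_1,\dots,j_\ell$ independently from $\nu(\cdot|S')$, and put $\hat\psi(j)=\frac a\ell\sum_iu_j^*u_{j_i}$. This has mean $\psi(j)$ and variance at most $\frac{am}{\ell}Q\one_{S'}(j)\le\Lambda^{10}Q\one_{S'}(j)$. By Markov's inequality, some draw satisfies both
\[
\int_{S'}|\hat\psi-\psi|^2\le3\Lambda^{-9}a\qquad\text{and}\qquad\int|\hat\psi|^2\le6\Lambda^{10}a .
\]
Let $Z=\{|\hat\psi|\ge\Lambda^{-4}/2\}$. Then $\nu(Z)\le24\Lambda^{18}a$. Splitting $S'$ along $Z$ gives
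\[
\Lambda^{-4}a\le\int_{S'}|\psi|\le\sqrt{a\,\nu(S'\cap Z)}+\tfrac12\Lambda^{-4}a+\sqrt3\,\Lambda^{-9/2}a .
\]
Thus $\nu(E)\ge\Lambda^{-8}a/16$. As $\Lambda\ge400$, we get $\nu(E)\ge\Lambda^{-27}\nu(Z)$ and $m\nu(E)\ge\Lambda^2\ell/32\ge\Lambda\ell$.
\end{proof}

\emph{Symbols and costs.} The message $\mathsf C_r$ is a string of symbols emitted by a sender who knows $x$. Each symbol has a reference law that depends only on the earlier symbols, and $\mathsf q_r$ is the product of these laws. The \emph{cost} of a symbol is the logarithm of the ratio of its true probability to its reference probability. Its \emph{weighted cost} is $\epsilon_r^2$ times its cost.

Every loop below ends with a stop symbol, which has reference probability $1/2$ at each turn. Unless stated otherwise, the other symbols are chosen by a fixed rule and have uniform reference laws. The \emph{cell} is the set of points of $\cX$ that could have emitted all the symbols so far. It only shrinks.

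\emph{Potentials.} For $d\ge s$ put $q=2+\log(d/s)$, $p=q/(q-1)$ and
\[
\Phi_d(y)=q\,d^{2/q}\|y\|_p^2+s\|y\|_2^2 .
\]
On the convex hull of $\cX$ we have $\|y\|_p^2\le s^{1-2/q}$, so $0\le\Phi_d\le9qs$. We use the uniform convexity inequality \cite{BCL}
\[
\Big\|\frac{y+y'}2\Big\|_p^2+(p-1)\Big\|\frac{y-y'}2\Big\|_p^2\le\frac{\|y\|_p^2+\|y'\|_p^2}2\qquad(1<p\le2).
\]
If $\|a\|_\infty\le K$ and $\|a\|_2^2\le K^2d$, then $\|a\|_q\le Kd^{1/q}$. Hence, for every such $a$, if $y$ minimizes $\Phi_d$ on a convex set containing $y'$, then
\begin{equation}\label{eq:gain}
\Phi_d(y')-\Phi_d(y)\ge\tfrac12\max\big\{K^{-2}|\langle a,y'-y\rangle|^2,\ s\|y'-y\|^2\big\}.
\end{equation}

Let $y_1$ and $y_2$ minimize $\Phi_{m^5}$ and $\Phi_{m\Lambda^{27}}$, respectively, on the convex hull of the current cell. They are updated after each symbol. Call the two minima the first and second potential. Both are nondecreasing throughout all stages. They are bounded by $Cs\log m$ and $Cs\log\Lambda$, respectively.

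Stage $r$ has three steps. We write $\epsilon=\epsilon_r\ge1$.

\emph{Step 1. Select the active coordinates.} Write $l\sim l'$ if $\|\cT(b_l\bar b_{l'})\|>1/s$. Bessel's inequality, applied to each matrix entry, gives
\[
\sum_{l'}\|\cT(b_l\bar b_{l'})\|_F^2\le\int\|u\|^4|b_l|^2=m^2 .
\]
So each $l$ has at most $m^2s^2\le m^4$ neighbors. We maintain a set $H\subset[n]$, initially empty and kept between stages. While some $l$ satisfies
\[
\sum_{l'\sim l,\ l'\notin H}|x_{l'}|>\frac{\epsilon^2}{K^2\sqrt s},
\]
emit such an $l$ and add its neighbors to $H$.

This happens at most $s$ times in all, so $|H|\le m^5$. As $\|x\|_1\le\sqrt s$, the total weighted cost of these symbols over all stages is $\lesssim K^2s\log(en)$. When the loop stops, every $x$ in the cell satisfies
\begin{equation}\label{eq:light}
\|V_{x_{H^c}}\|^2\le\sum_{l,l'\notin H}|x_l||x_{l'}|\,\|\cT(b_l\bar b_{l'})\|\le\epsilon^2+1\le2\epsilon^2 .
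\end{equation}

By Carath\'eodory's theorem, there is a probability supported on a set $\cJ\subset[N]$ with $|\cJ|\le m^{13}$ that gives the same integrals as $\nu$ to $uu^*$ and to $b_l\bar b_{l'}uu^*$ for all $l,l'\in H$. Fix one as a function of $H$, and call it $\nu$ for the rest of this stage. Put $\tilde f_y=f_{y_H}$. We still have $\|V_{y_H}\|^2=\|\cT(|\tilde f_y|^2)\|$. Taking traces shows that the $b_l$, $l\in H$, are still orthonormal.

\emph{Step 2. Obtain a crude uniform bound.} A \emph{probe at level $\alpha$} is a symbol $(j,\sigma)\in\cJ\times\{\pm1,\pm\mathrm i\}$ that is emitted only if $\re(\sigma\tilde f_{x-y_1}(j))>\alpha/2$. One is available at $j$ whenever $|\tilde f_{x-y_1}(j)|>\alpha$. After a probe, this linear inequality holds on the convex hull of the new cell. By \eqref{eq:gain} and $|H|\le m^5$, the first potential rises by at least $\alpha^2/(8K^2)$.

While $\max_{\cJ}|\tilde f_{x-y_1}|>\epsilon\sqrt{\log m}$, emit a probe at that level. Each costs $\lesssim\log m$, so their total weighted cost over all stages is $\lesssim K^2s\log m$. Afterwards, all $y,y'$ in the convex hull of the cell satisfy
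\begin{equation}\label{eq:crude}
|\tilde f_{y-y'}|\le2\epsilon\sqrt{\log m}\quad\text{on }\cJ .
\end{equation}

\emph{Step 3. Remove the concentrated errors.} This step runs in rounds. At the start of a round, let $\bar y$ be the current $y_2$, and put
\[
S=S(x)=\{j\in\cJ:|\tilde f_{x-\bar y}(j)|>5\epsilon\}.
\]
If $\|\cT(\one_S)\|\le1/\Lambda$, stop; this ends the stage. Otherwise emit a pair $(\ell,Z)$ given by Lemma \ref{lem:cont}. Its reference law picks $\ell\le m$ uniformly and then $Z\in\mathcal C_\ell$ uniformly, so it costs $\lesssim\ell\log m$.

Then run an inner loop. While the set $Z_0=\{j\in Z:|\tilde f_{x-y_1}(j)|>\epsilon\}$ has $\nu(Z_0)>\Lambda^{-28}\nu(Z)$, emit a probe at level $\epsilon$ with $j$ drawn from $\nu(\cdot|Z_0)$. The reference law of $j$ is $\nu(\cdot|Z)$, so this probe costs only $\lesssim\log\Lambda$. By the bound on the first potential, these probes have total weighted cost $\lesssim K^2s\log m\log\Lambda$ over all rounds and stages.

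The pairs $(\ell,Z)$ are charged to the second potential. Let $y^\circ$ be the value of $y_1$ just before the inner loop's stop symbol, and let $E=S\cap Z$. For every $x'$ in the new cell, \eqref{eq:crude} and $\nu(E)\ge\Lambda^{-27}\nu(Z)$ give
\[
\frac1{\nu(E)}\int_E|\tilde f_{x'-y^\circ}|\le\epsilon+\frac{2\epsilon\sqrt{\log m}}{\Lambda}\le2\epsilon .
\]
This holds for $x$ and, by convexity, for the new $y_2$. Since $|\tilde f_{x-\bar y}|>5\epsilon$ on $E$, it follows that
\begin{equation}\label{eq:move}
\frac1{\nu(E)}\int_E|\tilde f_{y_2-\bar y}|\ge\epsilon .
\end{equation}

In case (a) of Lemma \ref{lem:cont}, fix the phases of $\tilde f_{y_2-\bar y}$ to write the left side of \eqref{eq:move} as $\langle a,y_2-\bar y\rangle$. Here $\|a\|_\infty\le K$, and Bessel's inequality gives $\|a\|_2^2\le1/\nu(E)\le m\Lambda^{27}$. In case (b), \eqref{eq:move} gives $s\|y_2-\bar y\|^2\ge s\epsilon^2\nu(E)\ge\ell\epsilon^2$. In both cases, by \eqref{eq:gain}, the round raises the second potential by at least $\ell\epsilon^2/(2K^2)$. So the pairs $(\ell,Z)$, together with the inner stop symbols, have total weighted cost $\lesssim K^2s\log m\log\Lambda$.

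All loops terminate, because the potentials are bounded. The three remaining stop symbols in each stage contribute $\lesssim\sum_r\epsilon_r^2\lesssim K^2s$. This proves the second assertion of Lemma \ref{lem:code}.

If $x$ and $x'$ lie in the same cell at the end of the stage, then \eqref{eq:crude} gives
\[
|\tilde f_{x-x'}|^2\le100\epsilon^2+4\epsilon^2\log m\,\big(\one_{S(x)}+\one_{S(x')}\big).
\]
Hence $\|V_{(x-x')_H}\|^2\le100\epsilon^2+8\epsilon^2\log m/\Lambda\lesssim\epsilon^2$. Together with \eqref{eq:light}, this proves the first assertion. \qed

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
(a) Let $(x,S)$ attain $\tau$, and put $X=\|(Ax)_S\|^2$. By \eqref{eq:split}, $\delta_{s,k}^2\ge X$. We have $\E X=\tau$. Subgaussianity and Minkowski's inequality give
\[
(\E X^2)^{1/2}\le\sum_{i\in S}\big(\E|(Ax)_i|^4\big)^{1/2}\lesssim\tau .
\]
The Paley--Zygmund inequality finishes the proof.

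(b) Let $B$ be the orthogonal $n\times n$ Walsh--Hadamard matrix, indexed by a vector space over $\mathbb F_2$. Let $\Omega$ be a subspace of size $m$, and put $U=\sqrt{n/m}\,R_\Omega B$. Then $A_{il}=(B\xi)_{i+l}/\sqrt m$, and $B\xi$ is standard Gaussian. Grouping the columns by cosets of $\Omega$ gives $n/m$ independent blocks. Each has the form $\mathsf H\diag(\gamma)\mathsf H$, where $\mathsf H$ is the orthogonal $m\times m$ Walsh--Hadamard matrix and $\gamma$ is standard Gaussian.

We use two standard facts. First, the $j$ largest entries in modulus of a standard Gaussian vector in $\R^d$ have expected Euclidean norm $\gtrsim\sqrt{j\log(ed/j)}$. Second, $|\langle Ax,Ax'\rangle|\le\delta_s$ for unit vectors with disjoint supports of total size at most $s$.

\emph{The third term.} Each column of $\sqrt mA$ is standard Gaussian. So $\E\theta_{s,k}\gtrsim\sqrt{k\log(em/k)/m}$.

\emph{The second term.} Write $m=2^{a+b}$ with $s/4<2^a\le s/2$, so that $a,b\ge1$. For a subspace $S\subset\mathbb F_2^{a+b}$ of dimension $b$, the unit vector $2^{-b/2}\mathsf H\one_S$ is $2^a$-sparse. Place it once in the first block and once in the second. This gives
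\[
\delta_s\ge\max_S\ 2^{-b}\sum_{j\in S}\gamma_j\gamma_j',
\]
with $\gamma,\gamma'$ independent. Averaging over the moduli $|\gamma_j'|$, Jensen's inequality gives $\E\delta_s\gtrsim2^{-b}\,\E\max_S\sum_{j\in S}\gamma_j$. There are at least $2^{ab}$ such subspaces, and any two have a symmetric difference of size at least $2^b$. Sudakov's minoration \cite[Theorem 3.18]{LT} now gives
\[
\E\delta_s\gtrsim\sqrt{2^{-b}ab}\gtrsim\sqrt{s\log s\log(em/s)/m}.
\]

\emph{The first term.} If $n\le m^4$, then $\log n\lesssim\log s\log(em/s)$, and the second term dominates. Otherwise take one column from each block. These $n/m$ columns are independent Gaussian vectors. Condition on the first, and consider its $s-1$ largest inner products with the others. The two facts give
\[
\E\delta_s\gtrsim\sqrt{s\log(n/(ms))/m}\gtrsim\sqrt{s\log n/m}.
\]

By \eqref{eq:split}, $\E\delta_{s,k}$ satisfies all three bounds. Finally, $\delta_{s,k}$ is a seminorm of $[A,\ I]^*[A,\ I]-I$, which is a matrix polynomial of degree two in Gaussian variables. Its $L_1$ and $L_2$ norms are therefore comparable up to an absolute constant \cite[Section 3.2]{LT}. The Paley--Zygmund inequality gives the claim. \qed

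\end{document}
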